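# AdaFish is a second-order method: Global convergence of low-rank fine-tuning without the condition number of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank fine-tuning is often badly conditioned, and Hessians of large models are too costly to use. The AdaFish method of Hu and Li preconditions each factor by the inverse of an $r\times r$ moving average of gradient outer products, with no square root. Its link to the Hessian has rested on a statistical assumption, and its known complexity is that of a first-order method. We prove that AdaFish acquires second-order information through its own dynamics. The result holds for nonconvex objectives, any fixed momentum, and arbitrarily small gradient noise. The scaled Fisher matrix dominates the Hessian at every iteration, and it becomes as small as any block matrix that does so, up to damping and a factor $O(r^2)$. With a full Fisher matrix, this gives the $\varepsilon^{-3/2}$ complexity of the cubic-regularized Newton method, up to logarithms and powers of the dimension. For LoRA with a restricted strongly convex loss, restarted AdaFish reaches the global minimum from any initialization, at every rank above the threshold for spurious local minima. The iteration count is polylogarithmic in the accuracy, the width and the damping, and it does not depend on the condition number of the target.

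## 1 Introduction

Low-rank adaptation, or LoRA (E. Hu et al., 2022), fine-tunes a pretrained weight matrix by training two thin factors of its update. This saves memory but harms the conditioning. Gradient descent slows down as the condition number $\kappa_\star$ of the target update grows, and it can become sublinear when the rank is overestimated. Sign descent, the simplest model of Adam, can need $\Omega(\kappa_\star)$ iterations on matrix factorization (Ma et al., 2026).

One remedy builds a preconditioner from the Gram matrices of the factors (Tong et al., 2021; Xu et al., 2023; G. Zhang et al., 2023). Such a rule must be derived anew for each factorization. Hu and Li (2024), building on Yang et al. (2022), proposed to learn the preconditioner from gradients alone. Their AdaFish method inverts a small generalized Fisher matrix, which they identify with the Hessian when the gradient columns are independent, identically distributed and centered under the model. They obtain an $O(\varepsilon^{-4})$ bound for first-order stationarity. That bound shows no benefit from curvature, and it is polynomial in the inverse damping $1/\delta$, which equals $10^{15}$ in their experiments.

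There are reasons to doubt that more is true. Kunstner et al. (2019) show that the empirical Fisher matrix at a given point need not resemble the Hessian. Staib et al. (2019) argue that dropping the square root destabilizes the noiseless iteration, although root-free methods can work well in practice (Lin et al., 2024).

Some positive evidence exists. Adaptive methods are observed to run at the edge of stability (Cohen et al., 2022), and Fong and Yang (2026) prove results of this kind for the curvature along Adam's update direction. The closest idea to ours is due to Cohen et al. (2025). They argue heuristically that the stationary preconditioner of RMSProp is the diagonal matrix of least trace that stabilizes the iteration. Near-optimal preconditioners can also be learned by specially designed procedures on strongly convex problems (Kunstner et al., 2023; Gao et al., 2025). We ask whether the plain moving average in AdaFish yields a second-order method, globally and without convexity.

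### 1.1 Contributions

1. We prove a Fisher–Hessian equivalence along the trajectory, with no likelihood model (Theorem 4). The Fisher matrix competes with the best block preconditioner at the current point. The damping, the noise level, the gradient bound and the number of columns enter the complexity only through logarithms.

2. We deduce that full-matrix AdaFish has the accuracy dependence of the cubic-regularized Newton method (Corollary 5).

3. We prove global convergence for LoRA, independent of $\kappa_\star$, down to the sharp rank threshold (Theorem 6). To our knowledge, no earlier bound for a gradient method on the factors combines an arbitrary start, a general loss and independence of $\kappa_\star$; see Table 1.

**Table 1.** Guarantees for ill-conditioned low-rank problems. RSC means restricted strongly convex and smooth.

| Method | Start | Loss | Where $\kappa_\star$ enters polynomially | Gradients only |
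|---|---|---|---|---|
| ScaledGD (Tong et al., 2021) | near the solution | RSC | size of the basin | no |
| ScaledGD($\lambda$) (Xu et al., 2023) | small, random | matrix sensing | isometry constant | no |
| Perturbed PrecGD (G. Zhang et al., 2023) | arbitrary | RSC, strict saddle | global phase | no |
| Simplified Muon (Ma et al., 2026) | small, random | matrix factorization | nowhere | yes |
| Restarted AdaFish (Theorem 6) | arbitrary | RSC | nowhere | yes |

### 1.2 Notations

The parameter is a list of matrices $\theta=(\theta^1,\theta^2,\dots)$ with $\theta^i\in\mathbb R^{r_i\times n_i}$. Put $p=\sum r_i$ and $d=\sum r_in_i$. We regard $\theta$ as a vector in $\mathbb R^d$ with Euclidean norm $\|\cdot\|$.

A *block matrix* is a list $A=(A^1,A^2,\dots)$ of symmetric $r_i\times r_i$ matrices, acting by $(A\theta)^i=A^i\theta^i$. Its trace and determinant are those of the $p\times p$ block-diagonal matrix. We write $gg^\top$ for the block matrix with blocks $g^i(g^i)^\top$. For $A\succ0$ we put $\|g\|_A^2=\langle g,Ag\rangle$, which equals $\operatorname{tr}(Agg^\top)$ when $A$ is a block matrix. The order $\preceq$ compares operators on $\mathbb R^d$, so a block matrix can be compared with a Hessian.

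The momentum $\beta_1\in[0,1)$ is fixed throughout. The letters $C,c$ denote positive constants that depend only on $\beta_1$ and may change between lines.

## 2 Preliminaries

### 2.1 LoRA

Let $F(W)$ be the downstream loss after an update $W\in\mathbb R^{n\times k}$ is added to the pretrained weight. LoRA solves
$$\min_{U\in\mathbb R^{r\times n},\,V\in\mathbb R^{r\times k}}F(U^\top V).$$
Here $\theta=(U,V)$ and $p=2r$, however large $n$ and $k$ are. Tensor formats fit the same notation, with one block for each factor and each slice of the core.

### 2.2 AdaFish

We study the following iteration.

> **Algorithm 1 (AdaFish).** Given $\theta_0$, set $m_{-1}=0$ and $h_{-1}=D^2I$. For $t=0,1,\dots$, compute
> $$\begin{aligned} g_t&=\nabla f(\theta_t)+\xi_t,\\ m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\ h_t&=\beta_2h_{t-1}+(1-\beta_2)g_tg_t^\top,\\ \theta_{t+1}&=\theta_t-\eta\,(h_t+\delta I)^{-1}m_t.\end{aligned}$$

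This is the update of Hu and Li with zero decoupled weight decay and their scale factor absorbed into $\eta$ and $\delta$. We change only the start: a large $h_{-1}$ replaces the bias corrections and acts as a warm-up. With $h_{-1}=0$, the first step has no bound that is uniform in $\delta$.

The errors $\xi_t$ are independent and uniform on the ball of radius $\sigma$ in $\mathbb R^d$. Some noise is needed, since exact gradients never leave a saddle point. Our bounds depend on $\sigma$ only through $\log(1/\sigma)$.

## 3 Second-order information in the adaptive Fisher matrix

Write
$$\omega=1-\beta_2,\qquad \tau=\frac\delta\eta,\qquad P_t=\frac{h_t+\delta I}{\eta},\qquad H_t=\nabla^2f(\theta_t),\qquad \Lambda=\frac{2(1+\beta_1)}{1-\beta_1}.$$
Then $P_t\succeq\tau I$, and
$$\theta_{t+1}=\theta_t-P_t^{-1}m_t,\qquad P_t=\beta_2P_{t-1}+\omega\tau I+\frac\omega\eta\,g_tg_t^\top.\tag{1}$$
If $P$ and $H$ are frozen, the iteration has no exponentially growing mode exactly when $0\preceq H\preceq\Lambda P$.

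### 3.1 Gradients in the Fisher metric

Because there is no square root, the average of
$$q_t=\|g_t\|_{P_t^{-1}}^2+\|m_t\|_{P_t^{-1}}^2$$
is $O(p\eta)$ whatever the objective. The proof is the log-determinant argument used for the online Newton step (Hazan et al., 2007).

**Lemma 1.** *Let $\omega\le(1-\beta_1)/2$. Then $q_t\le3p\eta/\omega$ for all $t$. If $\|g_t\|\le D$ for all $t<j$, then for $0\le i\le j$,*
$$\sum_{t=i}^{j-1}q_t\le Cp\eta\Big(j-i+\frac{1+\log(1+D^2/\delta)}{\omega}\Big).$$

*Proof.* By (1) and $1-x\le-\log x$,
$$\frac\omega\eta\|g_t\|^2_{P_t^{-1}}\le\operatorname{tr}(I-\beta_2P_t^{-1}P_{t-1})\le\min\Big\{p,\ \log\frac{\det P_t}{\det P_{t-1}}+2p\omega\Big\}.$$
The logarithms telescope, and $\tau I\preceq P_t\preceq(1+D^2/\delta)\tau I$ for $t<j$. This bounds the gradient terms. Convexity and $\beta_1/\beta_2\le(1+\beta_1)/2$ give
$$\|m_t\|^2_{P_t^{-1}}\le\tfrac{1+\beta_1}2\|m_{t-1}\|^2_{P_{t-1}^{-1}}+(1-\beta_1)\|g_t\|^2_{P_t^{-1}}.$$
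Induction yields $\|m_t\|^2_{P_t^{-1}}\le2p\eta/\omega$. Summing the same inequality completes the proof. ∎

### 3.2 Connection with the Hessian matrix

Two effects tie $P_t$ to $H_t$. If $P_t$ were too small, the iteration would amplify the noise and violate Lemma 1. If $P_t$ is needlessly large in some direction, then either the gradient there is large and the loss falls, or it is small and $P_t$ decays.

In general there is no smallest block matrix above a given Hessian. The next lemma, a form of John's (1948) ellipsoid argument, gives a substitute.

**Lemma 2.** *Let $M\succ0$ be an operator on $\mathbb R^d$. Among the block matrices that dominate $M$ there is one, $Z$, of least determinant. It satisfies $Z\preceq pZ'$ for every block matrix $Z'\succeq M$.*

*Proof.* The block matrices $Y$ with $0\preceq Y\preceq M^{-1}$ form a compact convex set. Let $Z^{-1}$ maximize the determinant on this set. The derivative of $\log\det$ in the direction $Z'^{-1}-Z^{-1}$ is nonpositive. Hence $\operatorname{tr}(ZZ'^{-1})\le p$, which gives the claim. ∎

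### 3.3 An energy for momentum

The loss need not decrease at the edge of stability, and $P_t$ may jump upward. We therefore need an energy that works on the whole range $[0,\Lambda]$ and cannot grow when $P_t$ grows. It comes from the following identity. Put $a=1/\Lambda$ and
$$s(\lambda)=\tfrac12\big(\Lambda+2a-(1+a^2)\lambda\big),\qquad z(g,m)=\frac m{1-\beta_1}-\frac{1+a}2\,g.$$
The decreasing function $s$ is still positive at the edge, since $s(\Lambda)=a/2$.

**Lemma 3.** *For real $g,m,\lambda$, let $g'=g-\lambda m$, $m'=\beta_1m+(1-\beta_1)g'$ and $y=(g+g')/2$. With $z=z(g,m)$ and $z'=z(g',m')$,*
$$s(\lambda)\,ym+z^2-z'^2=ay^2+\tfrac12(\Lambda-\lambda)(1-a\lambda/2)\,m^2.$$

*Proof.* Multiply $z-z'=(1-a\lambda/2)m-y$ by $z+z'=\frac12(\Lambda-\lambda)m-ay$. ∎

## 4 Convergence analysis

### 4.1 General objectives

We impose conditions only on a Borel set $\Omega\subseteq\mathbb R^d$.

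**Assumption 1.** The function $f$ is twice continuously differentiable on $\mathbb R^d$. There are positive constants $\Delta,D_g,R,\tau$ such that the following hold for every $\theta\in\Omega$.

1. $f(\theta)\ge f(\theta_0)-\Delta$ and $\|\nabla f(\theta)\|\le D_g$.
2. If $A$ is a block matrix with $A\succeq\nabla^2f(\theta)$ and $A\succeq\tau I$, and if $\|u\|_A\le R$, then
$$\pm\big(\nabla^2f(\theta+u)-\nabla^2f(\theta)\big)\preceq\frac{\|u\|_A}R\,A.$$

Condition 2 is a nonconvex form of self-concordance. It holds with $R=\tau^{3/2}/\rho$ if the Hessian is $\rho$-Lipschitz. For LoRA it holds with an $R$ that does not depend on $\tau$ (Lemma 7).

**Theorem 4.** *There is a constant $C_0$, depending only on $\beta_1$, with the following property. Let Assumption 1 hold, and let*
$$K=C_0p^2,\qquad 0<\alpha\le\frac1{2K},\qquad 0<\zeta<1,\qquad D\ge D_g+2R\sqrt{\tau+\|H_0\|_{\rm op}}.$$
*Choose an integer $N$ and a noise level $0<\sigma\le N^{-11}R\sqrt\tau$ such that*
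$$N\ge\frac{C_0\ell}{\alpha},\qquad\text{where}\quad \ell=\log\frac{dDT}{\sigma\zeta},\quad T=\Big\lceil N^{21}\Big(1+\frac\Delta{R^2}\Big)\Big\rceil.$$
*Run Algorithm 1 with $\beta_2=1-N^{-5}$, $\eta=N^{-20}R^2$ and $\delta=\eta\tau$. Let $t^*$ be the minimum of $T$ and the first $t$ with $\theta_t\notin\Omega$. Call an index $t<t^*$* **tight** *if*
$$P_t\preceq KA+2\tau I\quad\text{for every block matrix }A\succeq H_t.$$
*With probability at least $1-\zeta$, the following hold.*

*(a) For every $t<t^*$,*
$$-\alpha P_t\preceq H_t\preceq(\Lambda+\alpha)P_t,\qquad\|\nabla f(\theta_t)\|_{P_t^{-1}}\le\alpha R.$$

*(b) For some $t\le t^*$ we have $f(\theta_t)\le f(\theta_0)+R^2$, and either $t$ is tight or $\theta_t\notin\Omega$.*

*(c) If $\theta_0,\dots,\theta_T\in\Omega$, then at least $90\%$ of the indices $t<T$ are tight.*

The quantity $\ell$ contains $N$ only inside a logarithm, so one can take $N$ equal to $1/\alpha$ times a logarithmic factor. A tight iterate is approximately second-order stationary in every damped block metric that dominates its Hessian. If the Hessian is itself a block matrix, as in the setting of Hu and Li, then at tight indices
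$$\frac{H_t}{\Lambda+\alpha}\preceq P_t\preceq KH_t+2\tau I.$$

### 4.2 The full Fisher matrix

**Corollary 5.** *Let $\theta$ be a single column, so that $p=d$. Suppose that $f$ has a $\rho$-Lipschitz Hessian, that $\nabla f$ is bounded on sublevel sets, and that $f(\theta_0)-\inf f\le\Delta$. Use Theorem 4 with $\tau=\sqrt{\rho\varepsilon}$, $R=\tau^{3/2}/\rho$, $\alpha=1/(2K)$ and $N=O(d^2\ell)$. With probability at least $1-\zeta$, one of the first*
$$\operatorname{poly}(d,\ell)\,\big(1+\Delta\sqrt\rho\,\varepsilon^{-3/2}\big)$$
*iterates lies within distance $\sqrt{\varepsilon/\rho}$ of a point where $\|\nabla f\|\le2\varepsilon$ and $\nabla^2f\succeq-2\sqrt{\rho\varepsilon}\,I$.*

*Proof.* Take $\Omega=\{f\le f(\theta_0)+R^2\}$. Part (b) gives a tight $t$, so $\tau I\preceq P_t\preceq KH_t+2\tau I$. Hence $H_t\succeq-\frac\tau2I$ and $P_t\preceq K(H_t+\tau I)$. By (a), the vector $u=-(H_t+\tau I)^{-1}\nabla f(\theta_t)$ satisfies
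$$\tfrac\tau2\|u\|^2\le\|\nabla f(\theta_t)\|^2_{(H_t+\tau I)^{-1}}\le K\alpha^2R^2\le R^2/2.$$
Thus $\|u\|\le\tau/\rho$. At $\theta_t+u$ the gradient has norm at most $\tau\|u\|+\rho\|u\|^2/2\le2\varepsilon$, and the Hessian is at least $-2\tau I$. ∎

This is the accuracy dependence of Nesterov and Polyak (2006), and no Lipschitz constant of the gradient appears outside the logarithm. Finite-difference Hessians are known to give this rate (Cartis et al., 2012). Here it comes from the moving average alone.

### 4.3 Global convergence for LoRA

**Assumption 2.** The loss $F$ is twice continuously differentiable. There are $0<\mu\le L$ and $\rho\ge0$ such that, for all $W,W',E$ of rank at most $3r$,
$$\mu\|E\|^2\le\nabla^2F(W)[E,E]\le L\|E\|^2,$$
$$\big|(\nabla^2F(W)-\nabla^2F(W'))[E,E]\big|\le\rho\|W-W'\|\,\|E\|^2.$$
Put $\kappa=L/\mu$. The target $W_\star$ has rank at most $r_\star$, where $1\le r_\star\le r$. For some margin $\chi\in(0,1]$, one of the following holds:

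- (i) $\nabla F(W_\star)=0$ and $\frac14(\kappa-1)^2r_\star\le(1-\chi)r$;
- (ii) $\kappa^2r_\star\le(1-\chi)r$.

In case (i), $W_\star$ is the global minimizer of the LoRA problem. The rank condition is the sharp threshold for the absence of spurious local minima (R. Y. Zhang, 2022; McRae and Zhang, 2026). For $r=r_\star$ it reads $\kappa<3$. In case (ii), $W_\star$ is an arbitrary low-rank comparator, and $F$ need not have a low-rank minimizer.

We use warm restarts and a vanishing ridge term, which keeps the factors bounded.

> **Algorithm 2 (Restarted AdaFish).** Let $\nu_j=8^{-j}\nu_0$ and $f_j(\theta)=F(U^\top V)+\frac{\nu_j}2\|\theta\|^2$. In stage $j=0,1,\dots$, run Algorithm 1 on $f_j$ from $\theta^{(j)}$ for $T_j$ steps. Let $\theta^{(j+1)}$ be the iterate of this run, the starting point included, with the least value of $f_{j+1}$.

**Theorem 6.** *Let Assumption 2 hold. Take any initialization $\theta^{(0)}=(U_0,V_0)$, any positive $\Delta_0\ge2(F(U_0^\top V_0)-F(W_\star))$, and any $\varepsilon\in(0,\Delta_0)$ and $\zeta\in(0,1)$. With the parameters given in Appendix B, Algorithm 2 returns factors satisfying*
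$$F(U^\top V)\le F(W_\star)+\varepsilon$$
*with probability at least $1-\zeta$. The total number of iterations is at most*
$$C\Big(\frac{r^2\kappa^3\bar\ell}{\chi}\Big)^{21}\Big(r\kappa^2\log\frac{2\Delta_0}\varepsilon+\frac{\rho^2\Delta_0}{\mu^3}\Big),$$
*where*
$$\bar\ell=\log\Big(n+k+r+L+\rho+\Delta_0+\|\theta^{(0)}\|+\|\nabla F(0)\|+\frac1\mu+\frac1\chi+\frac1\varepsilon+\frac1\zeta\Big).$$

**Remark.** The theorem covers the usual start $U_0=0$ and overestimated ranks. The parameters use neither $F(W_\star)$ nor the singular values of $W_\star$. The term $\rho^2\Delta_0/\mu^3$ corresponds to the damped phase of Newton's method and vanishes for quadratic losses. The damping and the noise can be made arbitrarily smaller, at the cost of including their inverses in $\bar\ell$.

## 5 Conclusion

The root-free moving average in AdaFish learns a near-optimal block bound on the Hessian of a nonconvex function. This gives Newton-type complexity, and it removes the conditioning of the target from LoRA without using the Gram matrices of the factors.

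The result has three limits. The exponent $21$ is not optimized, so the bounds identify what the complexity depends on and do not predict running times. Near a solution, the Gram-based methods have much smaller bounds. Finally, our noise is small and additive, so small-batch training is not covered. Global guarantees for tensor formats, to which Theorem 4 applies, remain open for AdaFish.

## References

- C. Cartis, N. Gould, Ph. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. *SIAM J. Optim.*, 2012.
- J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- Y. Fong, H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
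- W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. *COLT*, 2025.
- W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 2020.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- J. Hu, Q. Li. AdaFish: Fast low-rank parameter-efficient fine-tuning by using second-order information. arXiv:2403.13128, 2024.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2019.
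- F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
- W. Lin et al. Can we remove the square-root in adaptive gradient methods? A second-order perspective. *ICML*, 2024.
- H. Liu, R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 2020.
- J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- A. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- M. Staib, S. Reddi, S. Kale, S. Kumar, S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.
- T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.
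- X. Xu, Y. Shen, Y. Chi, C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.
- M. Yang, D. Xu, Q. Cui, Z. Wen, P. Xu. An efficient Fisher matrix approximation method for large-scale neural network optimization. *IEEE TPAMI*, 2022.
- G. Zhang, S. Fattahi, R. Y. Zhang. Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification. *JMLR*, 2023.
- R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
- T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, 2024 (revised version).

## Appendix A. Proof of Theorem 4

In this appendix $C$ and $c$ do not depend on $C_0$, and $C_0$ is taken large enough to absorb them. The hypotheses give
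$$\omega=N^{-5},\qquad p\le K\le1/\alpha\le N/C_0,\qquad\log N\le\ell\le N,\qquad N^2\sigma^2\le\delta\le D^2.$$
We may assume $\theta_0\in\Omega$. For $t<t^*$ we have $\|g_t\|\le D$. Together with Lemma 1, this gives
$$\tau I\preceq P_t\preceq\frac{2D^2}\eta I\preceq e^{2\ell}\tau I\quad(-1\le t<t^*),\qquad\sum_{t=i}^{j-1}q_t\le Cp\eta\Big(j-i+\frac\ell\omega\Big)\quad(j\le t^*).\tag{2}$$

To *work in the metric $P$* means to multiply parameters by $P^{1/2}$, to multiply gradients and momenta by $P^{-1/2}$, and to replace each Hessian or preconditioner $B$ by $P^{-1/2}BP^{-1/2}$. This preserves the block structure and each $q_t$.

### Step 1. Instability can only develop slowly

Let $e_t$ be the least $e\ge0$ such that
$$-eP_{t-1}\preceq H_t\preceq(\Lambda+e)P_{t-1}.$$
It is determined by $\xi_0,\dots,\xi_{t-1}$. The choice of $D$ gives $e_0\le N^{-20}\le\alpha/3$.

Let $t<t^*$ and $e_t\le1$. Since $P_{t-1}\preceq(1+2\omega)P_t$, both $P=P_{t-1}$ and $P=P_t$ satisfy $H_t\preceq3\Lambda P$. For either choice, Assumption 1 with $A=3\Lambda P$ gives
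$$\pm\big(\nabla^2f(\theta_t+u)-H_t\big)\preceq C\frac{\|u\|_P}RP\qquad\text{whenever }\|u\|_P\le cR.\tag{3}$$
By Lemma 1, $\|\theta_{t+1}-\theta_t\|_{P_t}\le\sqrt{q_t}\le\sqrt{3p}\,N^{-15/2}R$. Therefore
$$\pm\big(\nabla^2f(\theta)-H_t\big)\preceq N^{-7}P_t\qquad\text{for }\theta\in[\theta_t,\theta_{t+1}].\tag{4}$$
It follows that $e_{t+1}\le e_t+C_1\omega$, where $C_1\ge1$ depends only on $\beta_1$.

### Step 2. Instability forces large gradients

Call $t$ *quiet* if $\sum_{i=t}^{t+N-1}q_i\le N^{-2}\eta/\omega$. We claim that, for each $t$,
$$\Pr\big(t<t^*,\ \alpha/3\le e_t\le1,\ t\text{ is quiet}\big)\le\zeta/T.\tag{5}$$
We adapt the coupling argument of Jin et al. (2017) to both ends of the spectrum and to a changing preconditioner.

Fix all errors except $\xi_t$. Assume $t<t^*$ and $e:=e_t\in[\alpha/3,1]$. Work in the metric $P_{t-1}$ and shift time so that $t=0$. The Hessian $H$ at this iterate has spectrum in $[-e,\Lambda+e]$, and one endpoint is an eigenvalue. Let $v$ be a unit eigenvector for that endpoint. Consider two values of $\xi_0$ that differ by $wv$, with $w\in\mathbb R$, and suppose that both runs are quiet.

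By (1), $\beta_2P_{i-1}\preceq P_i$ and $(1-\omega q_i/\eta)P_i\preceq P_{i-1}$. So in either run, for $0\le i<N$,
$$\|P_i^{-1}-I\|_{\rm op}\le N^{-2},\qquad\sum_{j=0}^{N-1}\big(\|g_j\|^2+\|m_j\|^2\big)\le\frac{2\eta}{\omega N^2},\qquad\|\theta_{i+1}-\theta_0\|\le CN^{-8}R.\tag{6}$$

Primes mark the second run and hats mark differences between the runs. Put
$$X_i=(\hat\theta_i,\hat m_{i-1}),\qquad Y_i=\max\{|w|,\|X_1\|,\dots,\|X_i\|\}.$$
We have $X_0=0$ and $\hat g_0=wv$. By (3) and (6), $\|\hat g_i-H\hat\theta_i\|\le N^{-2}\|\hat\theta_i\|$ for $1\le i<N$. Hence $\|\hat g_i\|,\|\hat m_i\|\le CY_i$. By (1), (6) and Cauchy–Schwarz,
$$\|\hat P_i\|_{\rm op}\le\frac\omega\eta\sum_{j=0}^i\big(\|g_j\|+\|g_j'\|\big)\|\hat g_j\|\le C\sqrt{\frac\omega{\eta N}}\;Y_i.$$
Substitute these bounds into
$$\hat\theta_{i+1}=\hat\theta_i-P_i^{-1}\hat m_i+P_i^{-1}\hat P_iP_i'^{-1}m_i'.$$
This gives
$$X_1=(1-\beta_1)w(-v,v)+E_0,\qquad X_{i+1}=\mathcal TX_i+E_i\quad(1\le i<N),\qquad\|E_i\|\le CN^{-3/2}Y_i.$$
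Here $\mathcal T$ acts on each eigenspace of $H$, with eigenvalue $\lambda$, by
$$\mathcal T_\lambda=\begin{pmatrix}1-(1-\beta_1)\lambda&-\beta_1\\(1-\beta_1)\lambda&\beta_1\end{pmatrix}.$$

This matrix has determinant $\beta_1$. Its trace has absolute value at most $1+\beta_1+(1-\beta_1)e$, with equality for the eigenvalue of $v$. Define $\varrho\in(1,2]$ by
$$\varrho+\beta_1/\varrho=1+\beta_1+(1-\beta_1)e.$$
Then $\varrho\ge1+c\alpha$. One eigenvalue of $\mathcal T_\lambda$ has modulus at most $\varrho$, and the other has modulus at most $\sqrt{\beta_1}<1$. Schur triangularization therefore gives $\|\mathcal T^i\|_{\rm op}\le C\varrho^i$.

For the eigenvalue of $v$, the eigenvalues of $\mathcal T_\lambda$ are $(\varrho_1,\varrho_2)=\pm(\varrho,\beta_1/\varrho)$. The first coordinate of $\mathcal T_\lambda^i(-1,1)$ is $-\sum_{j=0}^i\varrho_1^j\varrho_2^{i-j}$. This is immediate for $i=0,1$ and follows in general from the Cayley–Hamilton theorem. Its absolute value is at least $\varrho^i$.

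Let $Y=\max_{0\le i\le N}\varrho^{-i}Y_i$. Unrolling the recursion gives
$$\big\|X_{i+1}-(1-\beta_1)w\,\mathcal T^i(-v,v)\big\|\le CN^{-1/2}\varrho^iY\qquad(0\le i<N).$$
Thus $Y\le C|w|+CN^{-1/2}Y$, so $Y\le C|w|$. The same display at $i=N-1$ then gives $\|\hat\theta_N\|\ge c\varrho^N|w|$. By (6), $|w|\le R\varrho^{-N}$.

Return to the original coordinates. By (2), the values of $\xi_t$ that make $t$ quiet meet each line parallel to $P_{t-1}^{1/2}v$ in a set of diameter at most $2N^{10}D\varrho^{-N}$. The volume of a $(d-1)$-ball of radius $\sigma$ is at most $\sqrt d/\sigma$ times that of the $d$-ball. Also $\varrho^N\ge e^{c\alpha N}\ge e^{2\ell}$. So the conditional probability is at most
$$2N^{10}\sqrt d\,D\,\varrho^{-N}/\sigma\le e^\ell\varrho^{-N}\le e^{-\ell}\le\zeta/T.$$
This proves (5). From now on, assume that the event in (5) occurs for no $t<T$. This has probability at least $1-\zeta$.

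### Step 3. Stability at every iteration

Suppose that $j\le t^*$ is the first index with $e_j>2\alpha/3$. Let $B=\lfloor\alpha/(3C_1\omega N)\rfloor$. Step 1 and $e_0\le\alpha/3$ show that $j\ge BN$, and that $e_t\in[\alpha/3,1]$ for $j-BN\le t<j$. None of these indices is quiet. Splitting them into $B$ windows of length $N$ and using (2), we get
$$\frac{B\eta}{\omega N^2}\le\sum_{t=j-BN}^{j-1}q_t\le\frac{Cp\ell\eta}\omega.$$
Hence $B\le Cp\ell N^2\le C\ell N^3$. But $B\ge c\alpha N^4\ge cC_0\ell N^3$, a contradiction.

So $e_t\le2\alpha/3$ for all $t\le t^*$. In particular, (4) holds for all $t<t^*$, and
$$-\alpha P_t\preceq H_t\preceq(\Lambda+\alpha)P_t\qquad(t\le t^*).\tag{7}$$
Moreover, $\|\nabla f(\theta_t)\|_{P_t^{-1}}\le\sqrt{q_t}+\sigma/\sqrt\tau\le\alpha R$. This proves (a).

### Step 4. Gradients in flat directions lower the energy

For $t\le t^*$ define $z_t=z(g_t,m_t)$ and
$$M_t=P_t+KH_t,\qquad S_t=\tfrac12\big((\Lambda+2a)P_t-(1+a^2)H_t\big),\qquad\mathcal E_t=f(\theta_t)+\|z_t\|^2_{S_t^{-1}}.$$
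By (7), $\frac12P_t\preceq M_t\preceq CKP_t$ and $cP_t\preceq S_t\preceq CP_t$. We claim that, for $t<t^*$,
$$\|g_{t+1}\|^2_{M_t^{-1}}\le4\Lambda^2(\mathcal E_t-\mathcal E_{t+1})+C(q_t+\eta)/K.\tag{8}$$

Work in the metric $P_t$. There $\xi_t$ and $\xi_{t+1}$ have norm at most $\sigma/\sqrt\tau\le\sqrt\eta/N$. Define $g',y,z'$ from $(g_t,m_t)$ as in Lemma 3, with $H_t$ in place of $\lambda$. These vectors have norm at most $C\sqrt{q_t}$. Taylor's formula and (4) give
$$\|g_{t+1}-g'\|+\|z_{t+1}-z'\|\le\frac{C\sqrt{q_t+\eta}}N,\qquad f(\theta_{t+1})-f(\theta_t)\le-\langle y,m_t\rangle+\frac{C(q_t+\eta)}N.$$
Also, $P_{t+1}\succeq\beta_2P_t$ and (4) give $S_{t+1}\succeq(1-C/N)S_t$. No upper bound on $P_{t+1}$ is needed here. Consequently,
$$\mathcal E_t-\mathcal E_{t+1}\ge\langle y,m_t\rangle+\|z_t\|^2_{S_t^{-1}}-\|z'\|^2_{S_t^{-1}}-C(q_t+\eta)/N.$$

Diagonalize $H_t$. By Lemma 3, a coordinate with eigenvalue $\lambda$ contributes
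$$Q=\frac{ay^2+\frac12(\Lambda-\lambda)(1-a\lambda/2)m^2}{s(\lambda)}$$
to the first three terms, and $a/3\le s(\lambda)\le\Lambda$. There are two cases.

- If $\lambda\le1$, then $Q\ge(ay^2+\frac38m^2)/\Lambda$. Since $g'=y-\lambda m/2$, we get $g'^2/(1+K\lambda)\le4y^2+m^2\le4\Lambda^2Q$.
- If $\lambda>1$, then $Q\ge-C\alpha m^2$ and $g'^2/(1+K\lambda)\le C(g^2+m^2)/K$.

In both cases, $g'^2/(1+K\lambda)\le4\Lambda^2Q+C(g^2+m^2)/K$. Sum over the coordinates. Replacing $g'$ by $g_{t+1}$ costs at most $C(q_t+\eta)/N$, which proves (8).

### Step 5. The Fisher matrix becomes tight

Let $Z_t$ be the block matrix that Lemma 2 assigns to $M_t$, and put
$$\psi_t=\operatorname{tr}\big(Z_t^{-1}(P_t-\tau I)\big)\ge0.$$
If $t<t^*$ and $\psi_t\le1/(2p)$, then $t$ is tight. Indeed, for a block matrix $A\succeq H_t$, Lemma 2 with $Z'=P_t+KA$ gives
$$P_t-\tau I\preceq\frac{Z_t}{2p}\preceq\frac12(P_t+KA).$$

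For $t<t^*$, the block matrix $Z_t+P_{t+1}-P_t+KN^{-7}P_t$ dominates $M_{t+1}$, by (4). Use the minimality of $Z_{t+1}$, the concavity of $\log\det$, equation (1), and $Z_t\succeq M_t\succeq P_t/2$. This gives
$$\log\det Z_{t+1}-\log\det Z_t\le-\omega\psi_t+\frac\omega\eta\|g_{t+1}\|^2_{M_t^{-1}}+2pKN^{-7}.$$

Multiply by $\eta/\omega$, insert (8), and sum over $t<j$, where $j\le t^*$. By (2), $\log\det Z_0-\log\det Z_j\le Cp\ell$. Also $\mathcal E_j\ge f(\theta_j)$ and $\mathcal E_0\le f(\theta_0)+Cp\eta/\omega$. Bounding $\sum q_t$ by (2), we obtain
$$\eta\sum_{t<j}\psi_t\le4\Lambda^2\big(f(\theta_0)-f(\theta_j)\big)+\frac{Cp\ell\eta}\omega+\frac{Cp\eta j}K\le4\Lambda^2\big(f(\theta_0)-f(\theta_j)\big)+R^2+\frac{\eta j}{40p}.\tag{9}$$

If $\theta_0,\dots,\theta_T\in\Omega$, take $j=T$. The number of $t<T$ with $\psi_t>1/(2p)$ is then at most
$$\frac{2p(4\Lambda^2\Delta+R^2)}\eta+\frac T{20}\le\frac T{10}.$$
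This proves (c).

Finally, let $j$ be the first $t<t^*$ with $\psi_t\le1/(2p)$, or $j=t^*$ if there is none. The left side of (9) is at least $\eta j/(2p)$, so $f(\theta_j)\le f(\theta_0)+R^2$. If $j<t^*$, then $j$ is tight. If $j=t^*$, the preceding count rules out $\theta_j\in\Omega$. This proves (b). ∎

## Appendix B. Proof of Theorem 6

Write $F_\star=F(W_\star)$, and let $K=C_0(2r)^2$. Set
$$\iota=\frac\chi{200\kappa^3},\qquad\alpha=\frac\iota{8K},\qquad\nu_0=\min\Big\{\frac{\Delta_0}{\|\theta^{(0)}\|^2},\ \frac{\iota\sqrt{\mu\Delta_0}}{2r}\Big\}.$$
There are $J=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages. Stage $j$ uses the parameters of Theorem 4 with failure probability $\zeta/J$ and
$$\Delta=\Delta_j=2^{-j}\Delta_0,\qquad\tau=\nu_j,\qquad\frac1R=\frac{12\rho}{\mu^{3/2}}+12\kappa\sqrt{\frac r{\Delta_j}},\qquad\sigma=N^{-11}R\sqrt\tau.$$
The values of $D$ and $N$ are fixed at the end. The argument also allows any smaller $\tau$ and $\sigma$.

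Fix a stage, write $f=f_j$ and $\nu=\nu_j$, and let
$$\Omega=\{\theta:\ F(U^\top V)>F_\star+\Delta_j/4,\ \ f(\theta)\le F_\star+2\Delta_j\}.$$
For $\theta\in\Omega$ put $W=U^\top V$, $E=W-W_\star$, $G=\nabla F(W)$ and $\gamma=\|G\|_{\rm op}$. Restricted strong convexity gives
$$\Delta_j/4<F(W)-F_\star\le\langle G,E\rangle-\tfrac\mu2\|E\|^2\le\sqrt{2r}\,\gamma\|E\|-\tfrac\mu2\|E\|^2\le r\gamma^2/\mu.\tag{10}$$
Thus $\gamma\ge\underline\gamma:=\sqrt{\mu\Delta_j/(4r)}$. The parameters satisfy
$$\sqrt r\,\nu\le\iota\underline\gamma,\qquad\frac1R=\frac{12\rho}{\mu^{3/2}}+\frac{6L}{\underline\gamma\sqrt\mu},\qquad R\le\frac{\underline\gamma}{\sqrt L}.$$

For a direction $w=(X,Y)$, let $\mathcal Jw=X^\top V+U^\top Y$. Then $\nabla f=(VG^\top+\nu U,\ UG+\nu V)$, and the Hessian form is
$$H[w]=\nabla^2F(W)[\mathcal Jw,\mathcal Jw]+2\langle G,X^\top Y\rangle+\nu\|w\|^2.\tag{11}$$
We will use the bound $|\nabla^2F[E_1,E_2]|\le L\|E_1\|\|E_2\|$. It holds at points of rank at most $3r$, whenever every matrix in the span of $E_1,E_2$ has rank at most $3r$. Let $\mathbf a,\mathbf b$ be unit vectors with $G\mathbf b=\gamma\mathbf a$ and $G^\top\mathbf a=\gamma\mathbf b$.

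**Lemma 7.** *Condition 2 of Assumption 1 holds on $\Omega$ with this $R$, for every $\tau>0$.*

*Proof.* Let $A=(A_U,A_V)\succ0$ dominate $H$. Testing (11) on $(X,0)$ and $(0,Y)$ gives $\|\mathcal Jw\|\le\sqrt{2/\mu}\,\|w\|_A$. Testing it on $(x\mathbf a^\top,y\mathbf b^\top)$ gives $2\gamma x^\top y\le\|x\|^2_{A_U}+\|y\|^2_{A_V}$. Hence $\|A_U^{-1/2}A_V^{-1/2}\|_{\rm op}\le1/\gamma$, and so
$$\|X^\top Y\|\le\|X\|_{A_U}\|Y\|_{A_V}/\gamma\qquad\text{for all }X,Y.$$

Let $\|w\|_A=1$ and $\|u\|_A\le R\le\gamma/\sqrt\mu$. Use primes for quantities at $\theta+u$. The two bounds above give
$$\|W'-W\|\le\frac{2\|u\|_A}{\sqrt\mu},\qquad\|\mathcal J'w-\mathcal Jw\|\le\frac{\|u\|_A}\gamma,\qquad\|\mathcal J'w\|\le\frac{1+\sqrt2}{\sqrt\mu},\qquad\|X^\top Y\|\le\frac1{2\gamma}.$$
Matrices in the span of $\mathcal Jw,\mathcal J'w$ have rank at most $2r$. Those in the span of $W'-W,X^\top Y$ have rank at most $3r$. Therefore
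$$\begin{aligned}|H'[w]-H[w]|&\le\rho\|W'-W\|\|\mathcal J'w\|^2+L\|\mathcal J'w-\mathcal Jw\|\big(\|\mathcal J'w\|+\|\mathcal Jw\|\big)+2L\|W'-W\|\|X^\top Y\|\\&\le\Big(\frac{12\rho}{\mu^{3/2}}+\frac{6L}{\gamma\sqrt\mu}\Big)\|u\|_A\le\frac{\|u\|_A}R.\qquad∎\end{aligned}$$

Let $\Pi_U,\Pi_V$ be the orthogonal projections onto the row spaces of $U,V$. For a matrix $B\in\mathbb R^{n\times k}$, write $B_\perp=(I-\Pi_U)B(I-\Pi_V)$ and $B_\parallel=B-B_\perp$. Let $s_r$ be the $r$-th singular value of $W$.

**Lemma 8.** *At a tight iterate satisfying Theorem 4(a), $W$ has rank $r$, and*
$$\|G_\parallel\|\le5\iota\underline\gamma,\qquad\gamma\le(1+7\iota)Ls_r.$$

*Proof.* **The Fisher matrix is bounded by the Gram matrices.** Define
$$\Gamma=(\Gamma_U,\Gamma_V)=(LVV^\top+\nu I,\ LUU^\top+\nu I).$$
By (11), $H[(X,Y)]+H[(X,-Y)]\le2\|(X,Y)\|_\Gamma^2$. Since $H\succeq-\alpha P$, this implies $H\preceq2\Gamma+\alpha P$. Tightness gives $P\preceq2K\Gamma+P/2+2\nu I$, so $P\preceq8K\Gamma$. With $\varsigma=\iota\underline\gamma/\sqrt L$, we obtain
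$$H\succeq-\iota\Gamma,\qquad\|\nabla f\|_{\Gamma^{-1}}\le\varsigma,\qquad r\nu^2/L\le\varsigma^2.\tag{12}$$

**The ridge gradient is small.** Let $B=\nu\Gamma_U^{-1}\preceq I$, $Q=\|\nu U\|^2_{\Gamma_U^{-1}}$ and $w=(BU,-BV)$. Then $\mathcal Jw=0$ and $\nu\langle V,BV\rangle\le r\nu^2/L$. Hence $\langle\nabla f,w\rangle\ge Q-\varsigma^2$. Also,
$$\|w\|_\Gamma^2=Q+L\|V^\top BU\|^2+\nu\|BV\|^2\le2Q+\varsigma^2.$$
By (12), $Q-\varsigma^2\le\varsigma\sqrt{2Q+\varsigma^2}$, so $Q\le4\varsigma^2$. The same argument applies to $V$. Thus
$$\|\nu U\|_{\Gamma_U^{-1}},\ \|\nu V\|_{\Gamma_V^{-1}}\le2\varsigma,\qquad\|VG^\top\|_{\Gamma_U^{-1}},\ \|UG\|_{\Gamma_V^{-1}}\le3\varsigma.\tag{13}$$

**The second-order condition.** Take $w=(x\mathbf a^\top,-y\mathbf b^\top)$ with $\|x\|_{\Gamma_U}=\|y\|_{\Gamma_V}=1$. By (13), both $|x^\top V\mathbf b|$ and $|y^\top U\mathbf a|$ are at most $3\varsigma/\gamma$. Expanding $\|\mathcal Jw\|^2$ in (11) gives
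$$-2\iota\le H[w]\le2+18\iota^2-2\gamma x^\top y.$$
Maximizing over $x$ and $y$ yields
$$\gamma\,\|\Gamma_U^{-1/2}\Gamma_V^{-1/2}\|_{\rm op}\le1+2\iota.\tag{14}$$

**The ridge is negligible in $\Gamma$.** By (14), $\Gamma_V^{-1}\preceq2\gamma^{-2}\Gamma_U$. Combining this with (13),
$$\nu^2\operatorname{tr}(\Gamma_V^{-2})\le\frac{2\nu^2}{\gamma^2}\operatorname{tr}(\Gamma_V^{-1}\Gamma_U)\le\frac2{\gamma^2}(4L\varsigma^2+r\nu^2)\le10\iota^2.$$
So $LUU^\top\succeq(1-4\iota)\Gamma_V$, and likewise $LVV^\top\succeq(1-4\iota)\Gamma_U$. In particular, $W$ has rank $r$.

Since $s_r^{-1}=\|(VV^\top)^{-1/2}(UU^\top)^{-1/2}\|_{\rm op}$, inequality (14) gives
$$\gamma\le\frac{1+2\iota}{1-4\iota}Ls_r\le(1+7\iota)Ls_r.$$
Finally, (13) gives
$$\|G_\parallel\|^2\le\|G\Pi_V\|^2+\|\Pi_UG\|^2\le\frac{18L\varsigma^2}{1-4\iota}\le25\iota^2\underline\gamma^2.\qquad∎$$

The next lemma is an approximate version of known landscape results. For exact critical points, case (i) is due to McRae and Zhang (2026), and T. Zhang (2024) gives a proof that also compresses the Hessian to a subspace of low-rank matrices. Case (ii) goes back to Liu and Barber (2020) and Ha et al. (2020).

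**Lemma 9.** *No $\theta\in\Omega$ satisfies the conclusions of Lemma 8.*

*Proof.* Suppose one does. Let $E_\perp=\sum_{i=1}^qd_i\mathbf a_i\mathbf b_i^\top$ be a reduced singular value decomposition, so that $q\le r_\star$. Put $e=\|E_\parallel\|$ and
$$\phi_i=s_r^2-(s_r-d_i)_+^2.$$
Then $s_r\min\{s_r,d_i\}\le\phi_i\le s_r^2$.

The matrix $W-\sum_i\max\{d_i,s_r\}\mathbf a_i\mathbf b_i^\top$ has $r+q$ singular values that are at least $s_r$. Its squared distance from $W_\star$ is $e^2+\sum_i(s_r-d_i)_+^2$. By the Eckart–Young theorem, this is at least $(r+q-r_\star)s_r^2$. Hence
$$e^2\ge(r-r_\star)s_r^2+\sum_i\phi_i\ge\frac r{r_\star}\sum_i\phi_i.\tag{15}$$
Lemma 8 also gives
$$\langle G,E\rangle\le5\iota\underline\gamma\|E\|+(1+7\iota)Ls_r\sum_id_i.\tag{16}$$

**Case (ii).** Let $x=\sqrt{r/r_\star}\ge1$. We have $x^2\phi_i+d_i^2\ge2xs_rd_i$. For $d_i\ge s_r$ this is the AM–GM inequality. For $d_i<s_r$ the difference is $d_i(x-1)(2xs_r-(x+1)d_i)\ge0$.

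By (15), $\|E\|^2\ge2xs_r\sum_id_i$. Since $(1+7\iota)\kappa/x\le1-\chi/4$, inequalities (10) and (16) give
$$\frac{\Delta_j}4<5\iota\underline\gamma\|E\|-\frac{\mu\chi}8\|E\|^2\le\frac{50\iota^2\underline\gamma^2}{\mu\chi}\le\frac{\Delta_j}4,$$
a contradiction.

**Case (i).** Here $G=\mathcal HE$ with $\mathcal H=\int_0^1\nabla^2F(W_\star+xE)\,dx$. Hence $\underline\gamma\le\gamma\le L\|E\|$ and $\langle G,E\rangle\ge\mu\|E\|^2$. Since $s_rd_i\le\phi_i+\sqrt{\phi_i}\,d_i$, inequality (15) gives $s_r\sum_id_i\le2e\|E\|$. Then (16) yields $0<\|E\|\le3\kappa e$.

The matrices $E_\parallel/e$ and $\mathbf a_i\mathbf b_i^\top$ are orthonormal. Their span contains $E$ and consists of matrices of rank at most $3r$. So the compression of $\mathcal H$ to this span has spectrum in $[\mu,L]$. If $c_0,c_1,\dots,c_q$ are the inner products of $G$ with these matrices, it follows that
$$0\le(c_0-\mu e)(Le-c_0)+\sum_{i=1}^q(c_i-\mu d_i)(Ld_i-c_i).\tag{17}$$

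Since $|c_0|\le5\iota L\|E\|$, the first term is at most $10\iota L^2\|E\|^2-L\mu e^2$. Put $\vartheta=(\kappa-1)^2/4$. Maximizing the $i$-th summand over $d_i$ bounds it by $L\mu\vartheta(c_i/L)^2$. Maximizing it over $c_i$ bounds it by $L\mu\vartheta d_i^2$. As $|c_i|\le(1+7\iota)Ls_r$, the summand is at most $L\mu\vartheta(1+7\iota)^2\phi_i$.

Divide (17) by $L\mu e^2$, and use (15) and $\|E\|\le3\kappa e$. We get
$$1\le(1+7\iota)^2(1-\chi)+90\iota\kappa^3\le1-\chi+105\iota\kappa^3<1,$$
a contradiction. ∎

**Completion of the proof.** We show by induction that $f_j(\theta^{(j)})\le F_\star+\Delta_j$. For $j=0$ this follows from the choice of $\Delta_0$ and $\nu_0$.

Assume it for $j$. On $\Omega$ we have $f_j\ge F_\star\ge f_j(\theta^{(j)})-\Delta_j$ and $\|\theta\|^2\le B_j:=4\Delta_j/\nu_j$. Hence, on $\Omega$,
$$\gamma\le\|\nabla F(0)\|+LB_j,\qquad\|\nabla f_j\|\le(\gamma+\nu_j)\sqrt{B_j},\qquad\|\nabla^2f_j\|_{\rm op}\le LB_j+\gamma+\nu_j.$$
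Use these bounds to choose $D_g$ and $D$. By Lemma 7, Assumption 1 holds.

If $\theta^{(j)}\in\Omega$, apply Theorem 4. On its event, Lemmas 8 and 9 exclude tight indices. Part (b) therefore gives an iterate $\theta_t\notin\Omega$ with
$$f_j(\theta_t)\le F_\star+\Delta_j+R^2\le F_\star+2\Delta_j.$$
If $\theta^{(j)}\notin\Omega$, the starting point is already such an iterate. In both cases $F(U_t^\top V_t)\le F_\star+\Delta_j/4$. Since $f_{j+1}=\frac18f_j+\frac78F(U^\top V)$,
$$f_{j+1}(\theta^{(j+1)})-F_\star\le\tfrac18\cdot2\Delta_j+\tfrac78\cdot\tfrac14\Delta_j\le\Delta_{j+1}.$$
All stages succeed with probability at least $1-\zeta$. The output then satisfies $F\le F_\star+\Delta_J\le F_\star+\varepsilon$.

It remains to count iterations. In every stage, $d$, $D$, $T_j$, $1/\sigma$ and $J/\zeta$ are bounded by a fixed polynomial in $N$ and $e^{\bar\ell}$. Thus $\ell\le C(\bar\ell+\log N)$, and $N=\lceil Cr^2\kappa^3\bar\ell/\chi\rceil$ is admissible for a large enough $C$. Each stage takes
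$$T_j\le CN^{21}\big(r\kappa^2+\rho^2\Delta_j/\mu^3\big)$$
iterations. Summing over $j<J$ gives the stated bound. ∎
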